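# On low-rank surrogates for the variance of elliptic problems with random loads

Claude

*Autonomous unpublished manuscript*

**Abstract.** The variance of the solution of an elliptic Dirichlet problem with a random load is commonly computed as a sum of $m$ squared deterministic solutions. Their loads come from a pivoted Cholesky or Karhunen–Loève decomposition of the covariance, so for rough covariances $m$ grows like a power of the inverse tolerance $1/\varepsilon$. We show that this growth can be avoided. In dimension $d\le3$, for uniformly analytic coefficients on an analytic domain or a plane polygon, every covariance of finite trace admits $O(|\log\varepsilon|^{d+1})$ loads, independent of the operator, for which a signed sum of squares gives the variance up to $\varepsilon$ times the trace. The exponent cannot be lowered below $d$. Negative signs can be avoided for $d=1$ and for scale mixtures of Gaussian kernels, but in general not for $d=2,3$. For linear finite elements on quasi-uniform meshes and bounded measurable coefficients, a randomized variant needs polylogarithmically many solves. Its remaining work is almost linear if the load is piecewise constant and stationary on a grid.

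## 1. Introduction

Second moments of random fields are functions of two variables, and their discretization leads to large dense matrices. Low-rank approximation reduces their computation to a sequence of ordinary boundary value problems.

Consider a domain $\Omega$ with $\overline\Omega\subset(0,1)^d$, $d\le3$, and a second order elliptic Dirichlet problem $Au=f$. The load $f$ is a centered random element of $L^2(\Omega)$ whose covariance operator $\mathcal C$ has finite trace. With the Green function $g_x$ we have
$$u(x)=(g_x,f),\qquad \operatorname{Cor}(u)(x,x')=(\mathcal Cg_x,g_{x'}),\qquad \operatorname{Var}(u)(x)=(\mathcal Cg_x,g_x).$$
Replacing $\mathcal C$ by a *surrogate* $\sum_{i=1}^m\sigma_i\,\psi_i\otimes\psi_i$ with signs $\sigma_i=\pm1$ gives
$$\operatorname{Var}(u)\approx\sum_{i=1}^m\sigma_i\varphi_i^2,\qquad A\varphi_i=\psi_i. \tag{1.1}$$

Harbrecht, Peters and Schneider [14] use (1.1) with positive signs and take the loads $\psi_i$ from the pivoted Cholesky decomposition. Their benchmark is the Karhunen–Loève expansion, and later work has brought the theory of greedy and random pivoting much closer to it [5, 7, 9, 12]. For rough covariances, however, the benchmark itself converges slowly. With the kernel $e^{-|y-z|}$, each of these methods needs $m\gtrsim\varepsilon^{-d/5}$ solves (Proposition 4.3).

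The present paper asks how small $m$ can be if the surrogate need not approximate $\mathcal C$ in any norm. The results are as follows.

1. For uniformly analytic coefficients on an analytic domain or a plane polygon, **every** covariance has a surrogate of rank $m\lesssim|\log\varepsilon|^{d+1}$ for which the uniform error in (1.1) is at most $\varepsilon\operatorname{trace}\mathcal C$. The same loads serve all these operators. No smoothness, stationarity or decay rate of eigenvalues is assumed (Theorem 4.1).
2. For bounded measurable coefficients and linear finite elements on a quasi-uniform mesh with $n$ unknowns, $O(\log^{d+4}(n/\varepsilon))$ solves suffice with probability $1-\varepsilon$. If the load is piecewise constant and stationary on a grid of comparable width, the remaining work is $n$ times a power of $\log(n/\varepsilon)$ (Theorem 4.2).
3. In both settings, positive signs suffice for scale mixtures of Gaussian kernels, uniformly in smoothness and correlation length. The same solves then give the whole two-point correlation.
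4. Loads that are independent of the operator require $m\gtrsim|\log\varepsilon|^d$ for the exponential kernel (Theorem 4.4). For $d=2,3$ there is a covariance for which such loads with positive signs converge at best algebraically (Theorem 4.5).

The established alternatives to low rank rely on regularity of the covariance. Sparse tensor products [19] use mixed smoothness, and hierarchical matrices [8] use smoothness away from the diagonal. The closest earlier results concern the recovery of Green functions from polylogarithmically many solves, by Lin, Lu and Ying [15], Schäfer and Owhadi [17], and Boullé, Halikias and Townsend [4]. They imply that few solves determine the variance if unlimited postprocessing is allowed. What is new here is that the plain formula (1.1) suffices for every covariance, together with the work bound and the lower bounds.

Several of our tools are known. These are multiwavelets and the compression of singular kernels [1, 3, 20], the superposition of vectors according to a colouring [6], and the low rank of Green functions away from the diagonal [2, 10]. Our results are asymptotic and assume exact arithmetic. We have not optimized the constants and report no experiments.

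Section 2 contains two completion lemmas for matrices. Section 3 constructs the surrogates under an abstract hypothesis. Section 4 verifies this hypothesis for elliptic problems and proves the lower bounds.

We write $a\lesssim b$ if $a\le cb$ with a constant $c$ that may depend on the domain and on the bounds for the coefficients and the mesh. In the upper bounds it never depends on the covariance. Unmarked norms and inner products of functions are those of $L^2(\Omega)$.

## 2. Low-rank completion of positive semi-definite matrices

Let $C=[c_{\lambda,\lambda'}]$ be a symmetric and positive semi-definite matrix on a finite index set $\Lambda$. Suppose that a symmetric neighbour relation is given on $\Lambda$, under which every index is its own neighbour. A *completion* of $C$ is a symmetric matrix that agrees with $C$ at all pairs of neighbours.

**Lemma 2.1.** *Let $\gamma:\Lambda\to\{1,\dots,k\}$ be a colouring such that each $\lambda$ has at most one neighbour of each colour $i\le\gamma(\lambda)$. Then $C$ has a completion $B=F_+F_+^T-F_-F_-^T$ with $F_\pm\in\mathbb R^{\Lambda\times k}$ and*
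$$\|F_+\|_F^2+\|F_-\|_F^2\le2\sqrt k\operatorname{trace}C.$$

*Proof.* Define $U,V\in\mathbb R^{\Lambda\times k}$ by
$$U_{\lambda,\gamma(\lambda)}=\sqrt{c_{\lambda,\lambda}},\qquad V_{\lambda,\gamma(\lambda)}=\tfrac12\sqrt{c_{\lambda,\lambda}},\qquad V_{\lambda,\gamma(\lambda')}=\frac{c_{\lambda,\lambda'}}{\sqrt{c_{\lambda',\lambda'}}}, \tag{2.1}$$
where $\lambda'$ runs through the neighbours of $\lambda$ with $\gamma(\lambda')<\gamma(\lambda)$. All other entries are zero, and $0/0:=0$. The hypothesis makes this definition unambiguous. The matrix $B=UV^T+VU^T$ has the entries
$$b_{\lambda,\lambda'}=\sqrt{c_{\lambda,\lambda}}\,V_{\lambda',\gamma(\lambda)}+\sqrt{c_{\lambda',\lambda'}}\,V_{\lambda,\gamma(\lambda')}.$$
Its diagonal is that of $C$. Distinct neighbours have distinct colours, say $\gamma(\lambda')<\gamma(\lambda)$. The first term then vanishes and the second equals $c_{\lambda,\lambda'}$. Thus $B$ is a completion.

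We have $\|U\|_F^2=\operatorname{trace}C$, and $c_{\lambda,\lambda'}^2\le c_{\lambda,\lambda}c_{\lambda',\lambda'}$ gives $\|V\|_F^2\le k\operatorname{trace}C$. The assertion follows with
$$F_\pm=\big(k^{1/4}U\pm k^{-1/4}V\big)/\sqrt2.\qquad\square \tag{2.2}$$

Apart from the factor $\frac12$, a column of $V$ is a sum of truncated Cholesky columns, one for each pivot of the same colour.

For one-dimensional patterns the negative part can be avoided. The next lemma is a special case of the completion theory for chordal graphs [13], and we include its short proof.

**Lemma 2.2.** *Suppose that $\lambda,\lambda'$ are neighbours precisely if given intervals $I_\lambda=[a_\lambda,b_\lambda)$ and $I_{\lambda'}$ intersect, and that no point lies in more than $k$ intervals. Then $C$ has a completion $FF^T$ with $F\in\mathbb R^{\Lambda\times k}$. It satisfies $\|F\|_F^2=\operatorname{trace}C$.*

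*Proof.* Write $C$ as the Gram matrix of vectors $v_\lambda$ and construct the rows of $F$ in the order of increasing $a_\lambda$. The intervals of the earlier neighbours of $\lambda$ all contain $a_\lambda$. There are therefore at most $k-1$ such neighbours, and they are neighbours of each other. By induction, mapping their vectors $v_{\lambda'}$ to their rows defines a linear isometry into $\mathbb R^k$. Adjoining $v_\lambda$ leaves the dimension at most $k$, so the isometry extends. Take the image of $v_\lambda$ as the new row. $\square$

## 3. Low-rank surrogates

Fix integers $L\ge1$ and $R\ge6$ and a finite set $\Sigma\subset[0,1)^d$, which will contain the corners of the domain. Constants may depend on $R$ and $\Sigma$.

A *cube of level* $l\in\{0,\dots,L\}$ is a half-open dyadic cube $Q\subset[-1,2)^d$ of side $2^{-l}$. By $Q^*$ we denote the concentric cube of triple side. For cubes of equal level, $|Q-Q'|$ is the distance of their integer indices in the maximum norm.

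We call $Q$ *near* a point $x\in[0,1)^d$ if $|Q-Q'|\le R$ for the cube $Q'\ni x$ of the same level. Cubes of level zero are near every such point, and the parent of a cube near $x$ is near $x$. A cube is *active for $x$* if it is near $x$ or near a point of $\Sigma$.

Our hypothesis is that a single small space approximates $g_x$ on all inactive cubes.

> **(H)** There are $M,\delta>0$ and a space $\mathcal P=\operatorname{span}\{p_1,\dots,p_\kappa\}\subset L^2(\Omega)$ such that, for all $x\in\Omega$ and all cubes $Q$ that are inactive for $x$,
> $$\|g_x\|\le M,\qquad \inf_{p\in\mathcal P}\|g_x-p\|_{L^2(Q^*\cap\Omega)}\le\delta M.$$

The bound $\|g_x\|\le M$ is required also if no cube is inactive. Let $V_l\subset L^2(\Omega)$ consist of the functions that agree with some member of $\mathcal P$ on each cube of level $l$. Let $P$ be the orthogonal projection onto $V_L$.

For a cube $Q$ of level $1\le l<L$, let $W_Q$ consist of the functions in $V_{l+1}$ that are supported in $Q$ and orthogonal to $\mathcal P$. For $Q=[0,1)^d$ put $W_Q=V_1$. Then $V_L$ is the orthogonal sum of the spaces $W_Q$. It thus has an orthonormal basis of multiwavelets $\omega_\lambda\in W_Q$, indexed by $\lambda=(Q,j)$ with $j\le J:=2^d\kappa$.

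An index is active if its cube is, and two indices are neighbours if both are active for a common point $x\in[0,1)^d$. We colour the indices as follows.

- Each index whose cube is near a point of $\Sigma$ receives a private colour. These colours come first.
- Every other index $(Q,j)$ receives as its colour the triple formed by the level of $Q$, the integer index of $Q$ modulo $4R+1$, and $j$. These colours are ordered by increasing level.

There are $k\lesssim LJ$ colours, and the indices that are active for a given $x$ have distinct colours.

The colouring satisfies the hypothesis of Lemma 2.1. This is clear for private colours. Let $\lambda',\lambda''$ be neighbours of $\lambda$ with the same non-private colour $i\le\gamma(\lambda)$. None of the three cubes is near $\Sigma$. Hence the cubes of $\lambda'$ and $\lambda''$ are both within distance $2R$ of the cube of their level that contains the cube of $\lambda$. Their mutual distance is at most $4R$, so $\lambda'=\lambda''$.

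---

**Algorithm 1: Surrogate of a covariance**

**Data:** covariance $\mathcal C$, space $\mathcal P$, level $L$

**Result:** loads $\psi_i\in V_L$ and signs $\sigma_i$, $i=1,\dots,m=2k$

1. Compute the multiwavelets $\omega_\lambda$.
2. Compute $c_{\lambda,\lambda'}=(\mathcal C\omega_\lambda,\omega_{\lambda'})$ for all pairs of neighbours.
3. Form $F_\pm$ by (2.1) and (2.2).
4. For each column $v$ of $F_\pm$, return the load $\sum_\lambda v_\lambda\omega_\lambda$ with the sign $\pm$.

---

We call $f$ *stationary on the grid* if $f=\sum_Qf_Q1_{Q\cap\Omega}$, summed over the $N=2^{dL}$ finest cubes in $[0,1)^d$, where $\mathbb E(f_Qf_{Q'})$ is a given function of the difference of the indices. No regularity of this function is required.

**Theorem 3.1.** *Let $f$ be stationary on the grid, and let the integrals of $p_i$ and $p_ip_j$ over $Q\cap\Omega$ be given for all finest cubes $Q$. Then Algorithm 1 requires $O(L^2\kappa^3N)$ operations.*

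*Proof.* The Gram matrix of the $p_i$ on a cube is the sum of those on its children. The local orthogonalizations thus cost $O(\kappa^3N)$ in total. Each finest cube lies in at most $LJ$ wavelet supports. Hence the vectors $w_\lambda\in\mathbb R^N$ of the integrals of $\omega_\lambda$ over the finest cubes cost $O(L\kappa^2N)$.

We have $c_{\lambda,\lambda'}=w_\lambda^TTw_{\lambda'}$ with a multilevel Toeplitz matrix $T$. Fix $\lambda'$ and consider its neighbours $\lambda$ with $\gamma(\lambda)\ge\gamma(\lambda')$. If the colour of $\lambda'$ is not private, they are supported in a box of $(4R+1)^d$ cubes of the level of $\lambda'$. For the $O(LJ)$ private colours we take the unit cube as the box. If this box contains $N_{\lambda'}$ finest cubes, then $\sum_{\lambda'}N_{\lambda'}\lesssim LJN$.

A fast Fourier transform gives $Tw_{\lambda'}$ on the box in $O(LN_{\lambda'})$ operations, and all inner products take $O(LJN_{\lambda'})$. Step 2 therefore costs $O(L^2\kappa^2N)$. Finally, expanding $2k$ loads in the $p_i$ on every finest cube costs $O(k\cdot LJ\cdot\kappa N)$. $\square$

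**Theorem 3.2.** *Assume* (H). *For every covariance $\mathcal C$ of finite trace, Algorithm 1 returns $m\lesssim L\kappa$ loads with $\sum_i\|\psi_i\|^2\le2\sqrt m\operatorname{trace}\mathcal C$ such that, for all $x\in\Omega$,*
$$\Big|(\mathcal CPg_x,Pg_x)-\sum_{i=1}^m\sigma_i(g_x,\psi_i)^2\Big|\lesssim 2^{dL/2}\sqrt m\,\delta M^2\operatorname{trace}\mathcal C.$$
*If $d=1$, the same bounds can be achieved with positive signs only.*

*Proof.* Let $C=[(\mathcal C\omega_\lambda,\omega_{\lambda'})]$ and let $B$ be its completion from Lemma 2.1. That lemma gives the bound on the loads and $\|C-B\|_2\le(1+2\sqrt k)\operatorname{trace}\mathcal C$.

Split the vector $v=[(g_x,\omega_\lambda)]$ into its active and inactive parts, $v=a+e$. If $Q$ is inactive, then $W_Q$ is orthogonal to $\mathcal P$. By (H), the projection of $g_x$ onto $W_Q$ has norm at most $\delta M$. There are $O(2^{dL})$ cubes, so $\|e\|_2\lesssim2^{dL/2}\delta M$.

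Any two active indices are neighbours, whence $a^T(C-B)a=0$. The error in question is therefore
$$|v^T(C-B)v|=|e^T(C-B)(v+a)|\le2M\|e\|_2\|C-B\|_2 .$$

If $d=1$, the points for which $\lambda$ is active form a half-open interval, and no point lies in more than $k$ of these intervals. We may then use Lemma 2.2 instead. $\square$

In higher dimensions we obtain positive signs for the kernels
$$\operatorname{Cor}(f)(y,z)=b(y)b(z)\int_{(0,\infty]}\exp\Big(-\frac{|y-z|^2}{2t^2}\Big)\,d\mu(t), \tag{3.1}$$
where $\mu$ is a probability measure and $b$ is measurable with $|b|\le1$. By Schoenberg's theorem [18] this covers, after normalization, every continuous radial kernel that is positive semi-definite in all dimensions. Examples are the Matérn kernels and the Gaussian, exponential and rational kernels considered in [14]. A piecewise constant $b$ gives the jumping Gauss kernel used there.

**Theorem 3.3.** *Assume* (H) *and* (3.1), *and let $q\in\mathbb N$. There are $m\lesssim L(\kappa+q^d)$ loads $\psi_i\in V_L$ with $\sum_i\|\psi_i\|^2\le1$ such that $\varphi_i(x):=(g_x,\psi_i)$ satisfies*
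$$\Big|(\mathcal CPg_x,Pg_{x'})-\sum_{i=1}^m\chi_i(x,x')\varphi_i(x)\varphi_i(x')\Big|\lesssim\big(e^{-q/2}+2^{dL/2}\delta\big)M^2$$
*for all $x,x'\in\Omega$. The masks $\chi_i$ are explicit, take values in $\{0,1\}$, and satisfy $\chi_i(x,x)=1$. The loads depend on the functions $g_x$ only through $\mathcal P$.*

*Proof.* By scaling we may assume $M=1$.

*Step 1: decomposition into local pieces.* Put $\eta_{t,w}(y)=e^{-|y-w|^2/t^2}$ and $d\nu=(\pi t^2/2)^{-d/2}dw\,d\mu(t)$. By the convolution formula for Gaussians, the part of $P\mathcal CP$ with $t\sqrt q\le1$ equals
$$\int v_{t,w}\otimes v_{t,w}\,d\nu,\qquad v_{t,w}=P(b\,\eta_{t,w}).$$
The Taylor polynomial of $e^{-s}$ of a suitable degree $q'\lesssim q$ has error at most $e^{-q}$ on $[0,16dq]$. For a cube of level $l<L$ let
$$Z_Q=\{P(b1_{Q^*}p):p\text{ a polynomial of degree at most }2q'\}.$$
For a cube of level $L$, let $Z_Q$ consist of all functions in $V_L$ supported in $Q^*$. In both cases $\dim Z_Q\lesssim\kappa+q^d$.

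Given $(t,w)$, let $l\le L$ be maximal with $t\sqrt q\le2^{-l}$, and let $Q\ni w$ be the cube of level $l$. Define $\tilde v_{t,w}$ as the orthogonal projection of $v_{t,w}$ onto $Z_Q$. If $w\notin[-1,2)^d$, put $\tilde v_{t,w}=0$.

In the latter case, and whenever $y\notin Q^*$, points $y\in\Omega$ satisfy $|y-w|\ge t\sqrt q$. If $y\in Q^*$ and $l<L$, then $|y-w|^2\le16dq\,t^2$, so the Taylor polynomial applies. Integrating first over $w$ gives
$$\int\|v_{t,w}-\tilde v_{t,w}\|^2d\nu\lesssim\int_{|\xi|\ge\sqrt q}e^{-2|\xi|^2}d\xi+q^{d/2}e^{-2q}\lesssim e^{-q}.$$
Since $\int\|v_{t,w}\|^2d\nu\le1$, replacing $v$ by $\tilde v$ changes the operator by $O(e^{-q/2})$ in norm.

For $t\sqrt q>1$, the Taylor polynomial applies directly to the Gaussian in (3.1) on all of $\Omega\times\Omega$. Compressing this part of $P\mathcal CP$ to $Z_{[0,1)^d}$ thus changes it by at most $2e^{-q}$. Altogether,
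$$\Big\|P\mathcal CP-\sum_Q\mathcal C_Q\Big\|_2\lesssim e^{-q/2},\qquad\sum_Q\operatorname{trace}\mathcal C_Q\le1,$$
where $\mathcal C_Q$ is positive semi-definite with range in $Z_Q$. A pivoted Cholesky decomposition writes $\mathcal C_Q$ as a sum of at most $\dim Z_Q$ terms $\ell\otimes\ell$. The columns $\ell$ are supported in $Q^*$.

*Step 2: vanishing moments.* As in the construction of Tausch and White [20], we pass from level $L$ to level $1$. Each cube collects its own columns and those handed up by its children. An orthogonal recombination makes all but at most $\kappa$ of them orthogonal to $\mathcal P$. The cube keeps the orthogonal ones and hands the others to its parent. Cubes of level zero keep everything.

The sum of the outer products does not change. After padding with zeros we have
$$\sum_Q\mathcal C_Q=\sum_\lambda\ell_\lambda\otimes\ell_\lambda,\qquad\lambda=(Q,j),\quad j\le J\lesssim\kappa+q^d,$$
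where $\ell_\lambda$ is supported in $Q^*$. By (H), $|(g_x,\ell_\lambda)|\le\delta\|\ell_\lambda\|$ whenever $\lambda$ is inactive for $x$.

*Step 3: superposition.* Colour these indices as before and put $\psi_i=\sum_{\gamma(\lambda)=i}\ell_\lambda$. The summands have disjoint supports, so $\sum_i\|\psi_i\|^2=\sum_\lambda\|\ell_\lambda\|^2\le1$.

At most one index $\lambda$ of colour $i$ is active for $x$. Put $\alpha_i(x)=(g_x,\ell_\lambda)$ for this index, and $\alpha_i(x)=0$ if there is none. Let $\chi_i(x,x')=1$ if $x$ and $x'$ have the same active index of colour $i$ or both have none, and let $\chi_i(x,x')=0$ otherwise. Dropping the inactive terms gives
$$\sum_\lambda(g_x,\ell_\lambda)(g_{x'},\ell_\lambda)=\sum_i\chi_i(x,x')\alpha_i(x)\alpha_i(x')+O(\delta).$$
Each colour has $O(2^{dL})$ indices, so $|\varphi_i(x)-\alpha_i(x)|\lesssim2^{dL/2}\delta\|\psi_i\|$. The vectors $[\varphi_i(x)]$ and $[\alpha_i(x)]$ have Euclidean norm at most one. The Cauchy–Schwarz inequality now yields the assertion. $\square$

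**Remark 3.4.** The bounds on the loads limit the cancellation in (1.1). If the solutions are computed with uniform error at most $\tau M\|\psi_i\|$, where $\tau\le1$, then the sum in Theorem 3.2 changes by at most $6\tau M^2\sqrt m\operatorname{trace}\mathcal C$.

## 4. Applications and results

### 4.1. Analytic coefficients

Let $\Omega$ have an analytic boundary and put $\Sigma=\emptyset$, or let $\Omega$ be a plane Lipschitz polygon with vertex set $\Sigma$. Let $\mathfrak A$ be a family of symmetric Dirichlet operators
$$Av=-\operatorname{div}(a\nabla v)+a_0v$$
that are uniformly elliptic and uniformly coercive on $H^1_0(\Omega)$. We assume that their coefficients extend holomorphically to a common complex neighbourhood of $\overline\Omega$, with a common bound.

**Theorem 4.1.** *For every covariance $\mathcal C$ of finite trace and every $\varepsilon\in(0,\frac12)$ there are $m\lesssim|\log\varepsilon|^{d+1}$ loads $\psi_i$ and signs $\sigma_i$ such that, for all $A\in\mathfrak A$, the solutions $\varphi_i=A^{-1}\psi_i$ satisfy*
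$$\sup_{x\in\Omega}\Big|\operatorname{Var}(u)(x)-\sum_{i=1}^m\sigma_i\varphi_i(x)^2\Big|\le\varepsilon\operatorname{trace}\mathcal C. \tag{4.1}$$
*If $d=1$, all signs can be chosen positive. For the kernels* (3.1) *there are $m\lesssim|\log\varepsilon|^{d+1}$ loads such that, for all $A\in\mathfrak A$,*
$$\sup_{x,x'\in\Omega}\Big|\operatorname{Cor}(u)(x,x')-\sum_{i=1}^m\chi_i(x,x')\varphi_i(x)\varphi_i(x')\Big|\le\varepsilon. \tag{4.2}$$

*Proof.* We use two classical estimates. The first is $\|A^{-1}v\|_{L^\infty}\lesssim\|v\|_{L^p}$ for $p>\max\{1,d/2\}$ [11, Ch. 8]. With $p=4d/(2d+1)$, duality and Hölder's inequality give
$$\|g_x\|_{L^2(B\cap\Omega)}\lesssim r^{1/4}\quad\text{for every ball $B$ of radius } r. \tag{4.3}$$
In particular $\|g_x\|\lesssim1$.

The second is the local analyticity estimate of Morrey and Nirenberg [16], which holds up to analytic parts of the boundary. We apply it to $g_x$, which solves the homogeneous Dirichlet problem away from $x$. It gives $\theta\in(0,\frac12]$ with the following property. If $y\in\Omega$ and $2r\le\operatorname{dist}(y,\{x\}\cup\Sigma)$, then $g_x$ extends holomorphically from $\Omega\cap B(y,\theta r)$ to the complex ball of radius $\theta r$ about $y$, and there
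$$|g_x|\lesssim r^{-d/2}. \tag{4.4}$$
The dependence on $r$ follows from $\|g_x\|\lesssim1$ by dilating $B(y,r)$ to the unit ball, which preserves the analyticity bounds of the data.

Let $\mathcal P$ consist of the polynomials of degree less than $q$, so that $\kappa\le q^d$. If $Q$ is an inactive cube of level $l$ and $y\in Q^*\cap\Omega$, then (4.4) applies with $r=(R-1)2^{-l-1}$. Fix $R$ so large that $Q^*\subset B(y,\theta r/2)$. The Taylor polynomial at $y$ then has uniform error $\lesssim2^{-q}r^{-d/2}$ on $Q^*\cap\Omega$. Hence (H) holds with a constant $M$ and $\delta\lesssim2^{-q}$.

On level $L$ we apply (H) to the inactive cubes and (4.3) to the $O(1)$ active ones. This gives
$$\|g_x-Pg_x\|\lesssim2^{dL/2-q}+2^{-L/4}.$$
Choose $q=3L$. Theorems 3.2 and 3.3 provide $m\lesssim L^{d+1}$ loads, with errors $\lesssim2^{-L/4}\operatorname{trace}\mathcal C$ in (4.1) and $\lesssim2^{-L/4}$ in (4.2). The space $\mathcal P$, and hence the loads, do not depend on $A$. It remains to take $L$ proportional to $|\log\varepsilon|$. $\square$

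### 4.2. Rough coefficients and finite elements

Let $d\in\{2,3\}$ and let $\Omega$ be a Lipschitz polygon or polyhedron. Let $A=-\operatorname{div}(a\nabla\,\cdot\,)$, where $a$ is symmetric, bounded, measurable and uniformly positive definite. We use linear finite elements on a quasi-uniform, shape-regular mesh of width $h\le\frac12$ with $n$ unknowns. The stiffness matrix is $\mathbf A$ and the discrete solution is $u_h$. Choose $L$ with $h\le2^{-L}<2h$.

Here the role of the polynomials is taken over by a few solutions with random right hand sides.

**Theorem 4.2.** *Let $\varepsilon\in(0,\frac12)$. From $O(\log^{d+3}(n/\varepsilon))$ finite element solves with random right hand sides one obtains a space $\mathcal P$ for which the following holds with probability at least $1-\varepsilon$.*

1. *For every covariance of finite trace, Algorithm 1 yields $m\lesssim\log^{d+4}(n/\varepsilon)$ loads whose finite element solutions satisfy* (4.1) *with $u_h$ in place of $u$.*
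2. *If $f$ is stationary on the grid, all work apart from the solves amounts to $O(n\log^{3d+11}(n/\varepsilon))$ operations.*
3. *For every kernel* (3.1), *Theorem 3.3 yields $m\lesssim\log^{d+4}(n/\varepsilon)$ loads whose finite element solutions satisfy* (4.2) *with $u_h$ in place of $u$.*

*Proof.* We use two published results.

(a) Suppose that the hat functions of two node sets are supported in two cubes whose diameters are at most a fixed multiple of their distance. For every $\beta\in\mathbb N$, the corresponding block of $\mathbf A^{-1}$ is then within spectral distance $\lesssim n2^{-\beta}$ of a matrix of rank $\lesssim\beta^{d+1}$ [10].

(b) Let $r\ge2$, and apply a matrix to $2r+1$ independent standard Gaussian vectors. Projecting the matrix onto the span of the results gives an expected Frobenius error of at most $\sqrt2$ times that of the best rank-$r$ approximation [21, Thm. 10.5]. If the matrix has rank at most $2r+1$, the error vanishes almost surely.

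Put $\Sigma=\emptyset$ and $R=6$. A *class* consists of all cubes of one level with a given index modulo $4R+1$. For each class, let $F$ be the set of nodes whose hat function support meets one of its cubes. We solve with $2r+1$ independent Gaussian right hand sides supported in $F$, where $r$ is fixed below.

Let $\mathcal P$ be spanned by these solutions and $O(1)$ further functions. To define the latter, split the hat functions into $O(1)$ groups such that no finest cube meets two supports from the same group, and sum each group. Then $V_L$ contains all finite element functions. In particular, the discrete Green function satisfies $Pg_x=g_x$.

Let $Q$ be inactive for $x$. In verifying (H) we may replace $Q$ by its coarsest inactive ancestor. The cube $Q'\ni x$ of the same level then satisfies $R<|Q-Q'|\le2R+1$. Consequently, every cube $Q''$ in the class of $Q'$ satisfies $|Q-Q''|>R$. Let $F$ be the node set of this class, and let $E$ be the set of nodes whose hat function support meets $Q^*$.

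For each $Q''$, pass to the coarsest level $l$ on which the ancestors of $Q$ and $Q''$ have distance greater than $R$. Their distance there is at most $2R+1$, so only $O(L)$ different pairs of ancestors occur. The relevant supports lie in cubes of sides $7\cdot2^{-l}$ and $5\cdot2^{-l}$ concentric with these ancestors, which are at least $2^{-l}$ apart. By (a), the block $\mathbf A^{-1}|_{E\times F}$ is within Frobenius distance $\lesssim Ln^{3/2}2^{-\beta}$ of a matrix of rank $r\lesssim L\beta^{d+1}$. This fixes $r$.

There are $O(n)$ such blocks. By (b) and Markov's inequality, with probability at least $1-\varepsilon$, every column of every such block is within distance $\lesssim Ln^{5/2}2^{-\beta}/\varepsilon$ of the span of the restricted random solutions.

The coefficient vector of $g_x$ is a combination of columns of $\mathbf A^{-1}$ with indices in $F$, and its weights are nonnegative with sum at most one. The $L^2(Q^*\cap\Omega)$-norm of a finite element function is at most the Euclidean norm of its coefficients in $E$. Moreover $\|g_x\|\le\|\mathbf A^{-1}\|_2\lesssim n$. Thus (H) holds with $M$ proportional to $n$ and
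$$\delta\lesssim Ln^{3/2}2^{-\beta}/\varepsilon,\qquad\kappa\lesssim L^2\beta^{d+1}.$$

Take $\beta$ and $q$ to be sufficiently large multiples of $\log(n/\varepsilon)$. Theorems 3.2 and 3.3 give assertions 1 and 3. Every finest cube meets $O(1)$ elements, so the integrals required in Theorem 3.1 cost $O(\kappa^2n)$ and the load vectors cost $O(m\kappa n)$. Theorem 3.1 gives assertion 2. $\square$

### 4.3. Lower bounds

We return to the domains of Section 4.1. Let $S=(-\Delta)^{-1}$ be the Dirichlet solution operator and $G_x$ its Green function. The Fourier transform of the exponential kernel $e^{-|y-z|}$ is a multiple of $(1+|\xi|^2)^{-(d+1)/2}$. For this kernel, and with $v$ extended by zero,
$$(\mathcal Cv,v)\gtrsim\|v\|^2_{H^{-(d+1)/2}(\mathbb R^d)}\ge\|v\|^2_{H^{-2}(\mathbb R^d)}. \tag{4.5}$$

Truncated Karhunen–Loève expansions, and Cholesky decompositions with arbitrary pivots, satisfy $0\le\mathcal C_m\le\mathcal C$. This property alone forces slow convergence.

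**Proposition 4.3.** *Let $A=-\Delta$ and let $\mathcal C$ have the exponential kernel. For every surrogate $0\le\mathcal C_m\le\mathcal C$ of rank $m\ge1$, the $L^1$-error in* (1.1) *is $\gtrsim m^{-5/d}$.*

*Proof.* The error equals $\operatorname{trace}S(\mathcal C-\mathcal C_m)S\ge\sum_{j>m}\lambda_j(S\mathcal CS)$. Take $2m$ disjoint translates in $\Omega$ of a smooth bump function, scaled to width $1/N$ with $N\lesssim m^{1/d}$. On their span, $\|v\|_{H^t}\lesssim N^t\|v\|$ for $0\le t\le2$, and hence $\|v\|_{H^{-t}}\gtrsim N^{-t}\|v\|$. For $w=-\Delta v$, (4.5) gives
$$(S\mathcal CSw,w)=(\mathcal Cv,v)\gtrsim N^{-d-5}\|w\|^2 .$$
Therefore $\lambda_{2m}(S\mathcal CS)\gtrsim m^{-1-5/d}$. $\square$

To treat arbitrary surrogates, let $|p|_*$ denote the maximum modulus of a real polynomial $p$ on the complex polydisc of radius $2$. Consider the family
$$\mathfrak A_0=\big\{v\mapsto-\rho^{-1}\Delta(\rho^{-1}v):\ \rho=1+p,\ |p|_*\le\tfrac12\big\}.$$
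It satisfies the assumptions of Section 4.1 with $a=\rho^{-2}$ and $a_0=-\rho^{-1}\Delta(\rho^{-1})$. Its Green functions are $\rho(x)\,\rho\,G_x$. The error of (1.1) at $x$ is thus $\rho(x)^2E_x(\rho)$, with the quadratic form
$$E_x(p)=(\mathcal C(pG_x),pG_x)-\sum_i\sigma_i(pG_x,\psi_i)^2 .$$
If this error is at most $\varepsilon$ for all operators in $\mathfrak A_0$, the parallelogram law applied to $1\pm p$ yields
$$|E_x(p)|\le20\,\varepsilon\,|p|_*^2\qquad\text{for all polynomials }p. \tag{4.6}$$

**Theorem 4.4.** *Let $\mathcal C$ have the exponential kernel and fix $x\in\Omega$. There is $c>0$ such that every signed surrogate of rank $m\ge1$ has the following properties.*

1. *If its error at $x$ is at most $\varepsilon$ for all $A\in\mathfrak A_0$, then $\varepsilon\ge\exp(-cm^{1/d})$.*
2. *If its error is at most $\varepsilon$ for all functions $g_x$ that satisfy* (4.3) *and* (4.4) *with given constants, then $\varepsilon\ge\exp(-cm^{1/(d+1)})$.*

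*Proof.* The constant $c$ may change from line to line.

For assertion 1, choose $N\lesssim m^{1/d}$ such that the polynomials of degree at most $N$ form a space of dimension greater than $m$. One of them has $|p|_*=1$ and $pG_x\perp\psi_1,\dots,\psi_m$. By (4.5) and (4.6), $\|pG_x\|_{H^{-2}}^2\lesssim\varepsilon$.

Let $\zeta\ge0$ be a fixed smooth cutoff with compact support in $\Omega\setminus\{x\}$ that equals one on a ball $D$. On its support, $G_x$ is smooth and positive. Testing with $\zeta p/G_x$ gives
$$\|pG_x\|_{H^{-2}}\gtrsim\|p\|^2_{L^2(D)}\ge e^{-cN}.$$
The last step is the standard growth bound $|p|_*\le e^{cN}\|p\|_{L^2(D)}$ for polynomials.

For assertion 2, use polar coordinates $(r,\vartheta)$ about $x$ and fix $r_0$ with $B(x,3r_0)\subset\Omega$. Consider the functions
$$\cos\Big(\frac{j\pi}N\log\frac r{r_0}\Big)Y(\vartheta),\qquad0\le j\le N^2,$$
where $Y$ runs through orthonormal spherical harmonics of degree at most $N$, and $Y=1$ if $d=1$. Their number is $\gtrsim N^{d+1}$. For some $N\lesssim m^{1/(d+1)}$ there is thus a combination $g$ with unit coefficient vector that is orthogonal to all $\psi_i$.

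On the complex ball of radius $|y-x|/4$ about $y$, the function $\log r$ is holomorphic with bounded imaginary part. Hence $|g|\le e^{cN}$ there, and $e^{-cN}g$ satisfies (4.3) and (4.4). This implies $\|g\|_{H^{-2}}^2\le e^{cN}\varepsilon$.

On the shell $D=\{r_0e^{-N}<r<r_0\}$ the functions above are orthogonal with respect to $r^{-1}dr\,d\vartheta$, so $\|g\|_{L^2(D)}\ge e^{-cN}$. Take a cutoff $\zeta\ge0$ that equals one on $D$, is supported in $\{r_0e^{-N}/2\le r\le2r_0\}$, and has $C^2$-norm at most $e^{cN}$. Cauchy's estimates give $\|\zeta g\|_{H^2}\le e^{cN}$. Testing with $\zeta g$ yields $\|g\|_{H^{-2}}\ge e^{-cN}$. $\square$

The proof of Theorem 4.1 uses only (4.3) and (4.4), so its exponent $d+1$ is optimal for this class of kernels. For differential operators we have not closed the gap between $d$ and $d+1$.

It remains to show that negative signs are needed in general.

**Theorem 4.5.** *Let $d\in\{2,3\}$. There is a covariance of finite trace with the following property. If a surrogate of rank $m\ge1$ has only positive signs, and its uniform error in* (1.1) *is at most $\varepsilon$ for all $A\in\mathfrak A_0$, then $\varepsilon\gtrsim m^{-48}$.*

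*Proof.* We may assume that $\varepsilon\le1$ and, by adding zero loads, that $m$ is large.

*Step 1: moments of the Green function.* For a load $f\in L^2(\Omega)$, let $u(x)$, $w_j(x)$ and $w_{jk}(x)$ be the integrals of $G_x(y)f(y)$ against $1$, $(y-x)_j$ and $(y-x)_j(y-x)_k$. These functions lie in $H^1_0(\Omega)$, and the product rule gives
$$-\Delta w_j=2\partial_ju,\qquad-\Delta w_{jk}=2\partial_jw_k+2\partial_kw_j+2\delta_{jk}u. \tag{4.7}$$
Consequently, $z_{jk}:=w_{jk}+\frac{\delta_{jk}}{4-d}\sum_iw_{ii}$ satisfies
$$\Delta^2z_{jk}=8\,\partial_j\partial_ku. \tag{4.8}$$
If $f=-\Delta^3\Phi$ with $\Phi\in H^6$ of compact support in $\Omega$, then $u=\Delta^2\Phi$, $w_j=-2\partial_j\Delta\Phi$ and $z_{jk}=8\,\partial_j\partial_k\Phi$.

*Step 2: the covariance.* In translated coordinates, let the closure of $D=(0,s)^d$ lie in $\Omega$, and let $\zeta\in C_c^\infty(\Omega)$ equal one on $D$. With independent standard Gaussian variables $Z_k$ put
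$$\alpha(t)=\sum_{k\ge1}k^{-7}Z_k\sin(k\pi t/s),\qquad\Phi=\zeta\cdot\big(\alpha(x_1)+\alpha(x_2)\big),\qquad f=-\Delta^3\Phi .$$
Then $\mathbb E\|f\|^2<\infty$. On $D$ we have $z_{12}=0$ and
$$\mathbb E(z_{11}z_{22})=\Gamma(x_1,x_2):=64(\pi/s)^4\sum_kk^{-10}\sin(k\pi x_1/s)\sin(k\pi x_2/s).$$

Every kernel of rank at most $r$, where $r\ge1$, has $L^1$-distance $\gtrsim r^{-11}$ from $\Gamma$. To see this, test the difference with the first $r+1$ sine functions in each variable. The resulting matrix has spectral norm $\gtrsim r^{-10}$, and each of its entries is bounded by the $L^1$-distance.

*Step 3: consequences of positivity.* Let $\mathbf u,\mathbf w_j,\mathbf z_{jk}$ be the $\mathbb R^m$-valued fields that belong to the loads $(\psi_1,\dots,\psi_m)$. The constants below do not depend on $m$, since $L^2$-based estimates can be summed over the components.

As all signs are positive, (4.6) and polarization give $\|\mathbf u\|\lesssim1$ and
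$$|\mathbf z_{12}|^2\lesssim\varepsilon,\qquad\mathbf z_{11}\cdot\mathbf z_{22}=\Gamma+O(\varepsilon)\qquad\text{on }D.$$
By (4.7), the fields $\mathbf w_j$ and $\mathbf z_{jk}$ are bounded in $H^1(\Omega)$, and the $\mathbf z_{jk}$ are bounded in $H^2(D)$. Interpolation gives $\|\nabla\mathbf z_{12}\|_{L^2(D)}\lesssim\varepsilon^{1/4}$.

By (4.8), the field $\partial_2\mathbf z_{11}-\partial_1\mathbf z_{12}$ is biharmonic in $\Omega$. It is bounded in $L^2(\Omega)$, and hence in $H^t(D)$ for every fixed $t$. Approximate it by a polynomial in $x_2$ of degree less than $K$, and integrate with respect to $x_2$. This shows that $\mathbf z_{11}$ is within $L^2(D)$-distance $\lesssim\varepsilon^{1/4}+K^{-t}$ of a polynomial in $x_2$ of degree at most $K$, with coefficients that depend on the other variables. The same holds for $\mathbf z_{22}$ with respect to $x_1$.

As a function of $(x_1,x_2)$, the scalar product of these two approximations has rank at most $m(K+1)^2$. If $d=3$, this holds for almost every fixed $x_3$. Its $L^1(D)$-distance from $\Gamma$ is $\lesssim\varepsilon^{1/4}+K^{-t}$, so Step 2 yields
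$$(mK^2)^{-11}\lesssim\varepsilon^{1/4}+K^{-t}.$$
With $K=\lceil m^{1/22}\rceil$ and $t=286$ we obtain $m^{-12}\lesssim\varepsilon^{1/4}+m^{-13}$, which proves the assertion. $\square$

## References

[1] B. Alpert. A class of bases in $L^2$ for the sparse representation of integral operators. *SIAM J. Math. Anal.* 24 (1993).

[2] M. Bebendorf and W. Hackbusch. Existence of $\mathcal H$-matrix approximants to the inverse FE-matrix of elliptic operators with $L^\infty$-coefficients. *Numer. Math.* 95 (2003).

[3] G. Beylkin, R. Coifman, and V. Rokhlin. Fast wavelet transforms and numerical algorithms I. *Comm. Pure Appl. Math.* 44 (1991).

[4] N. Boullé, D. Halikias, and A. Townsend. Elliptic PDE learning is provably data-efficient. arXiv:2302.12888.

[5] Y. Chen, E. N. Epperly, J. A. Tropp, and R. J. Webber. Randomly pivoted Cholesky: Practical approximation of a kernel matrix with few entry evaluations. arXiv:2207.06503.

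[6] A. R. Curtis, M. J. D. Powell, and J. K. Reid. On the estimation of sparse Jacobian matrices. *J. Inst. Math. Appl.* 13 (1974).

[7] R. DeVore, G. Petrova, and P. Wojtaszczyk. Greedy algorithms for reduced bases in Banach spaces. *Constr. Approx.* 37 (2013).

[8] J. Dölz, H. Harbrecht, and M. D. Peters. $\mathcal H$-matrix based second moment analysis for rough random fields and finite element discretizations. arXiv:1511.02626.

[9] E. N. W. Epperly. A new analysis of the randomly pivoted Cholesky algorithm. arXiv:2608.20633.

[10] M. Faustmann, J. M. Melenk, and D. Praetorius. $\mathcal H$-matrix approximability of the inverses of FEM matrices. *Numer. Math.* 131 (2015).

[11] D. Gilbarg and N. S. Trudinger. *Elliptic Partial Differential Equations of Second Order.* 2nd ed., Springer, 1983.

[12] M. A. Gilles. Convergence rates for pivoted QR and LU. arXiv:2607.26863.

[13] R. Grone, C. R. Johnson, E. M. Sá, and H. Wolkowicz. Positive definite completions of partial Hermitian matrices. *Linear Algebra Appl.* 58 (1984).

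[14] H. Harbrecht, M. Peters, and R. Schneider. On the low-rank approximation by the pivoted Cholesky decomposition. *Appl. Numer. Math.* 62 (2012).

[15] L. Lin, J. Lu, and L. Ying. Fast construction of hierarchical matrix representation from matrix–vector multiplication. *J. Comput. Phys.* 230 (2011).

[16] C. B. Morrey and L. Nirenberg. On the analyticity of the solutions of linear elliptic systems of partial differential equations. *Comm. Pure Appl. Math.* 10 (1957).

[17] F. Schäfer and H. Owhadi. Sparse recovery of elliptic solvers from matrix-vector products. arXiv:2110.05351.

[18] I. J. Schoenberg. Metric spaces and completely monotone functions. *Ann. of Math.* 39 (1938).

[19] C. Schwab and R. A. Todor. Sparse finite elements for elliptic problems with stochastic loading. *Numer. Math.* 95 (2003).

[20] J. Tausch and J. White. Multiscale bases for the sparse representation of boundary integral operators on complex geometry. *SIAM J. Sci. Comput.* 24 (2003).

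[21] N. Halko, P.-G. Martinsson, and J. A. Tropp. Finding structure with randomness: Probabilistic algorithms for constructing approximate matrix decompositions. *SIAM Rev.* 53 (2011).
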